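# Completeness and Decidability for Linear Theorems of the Alternative in Block Form

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study pairs of linear systems whose blocks are rational combinations of identity matrices, arbitrary real data matrices and vectors, and their transposes. The question is when exactly one of the two systems is solvable for all data of all sizes. In the classical format, the data enter one system and their transposes enter the other, there are no scalar unknowns, and there is a single nontriviality condition, which includes the scalar constraint if there is one. Every true theorem in this format is shown to be Motzkin's theorem up to finitely many piecewise linear substitutions independent of the sizes. For arbitrary pairs, it suffices to test one choice of sizes, quadratic in the number of block rows and columns. This order is sharp, and the question is decidable. If the vector of ones is admitted as a block, or if the data matrix is square and required to be nonnegative, the question becomes undecidable, even for one matrix, one vector, and a fixed first system.

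## 1. INTRODUCTION

The theorems of Fredholm, Farkas, Gale, Gordan, Stiemke, and Tucker have a common shape (see [1]–[6]). Two linear systems are assembled from the same data, and exactly one of them is solvable, whatever the entries and sizes of the data. Several general theorems contain the known ones. Examples are Motzkin's transposition theorem [2], the block theorem of Golikov and Evtushenko [1], and a recent theorem with sixty special cases [6].

Such results lead from one theorem to a list of consequences. They do not say whether other true statements of this shape exist, or how to recognize one. The criterion for alternativity in [1, Lemma 1] concerns a single choice of the data. The question also has a computational side, since the methods of [1] solve a system by means of an alternative one, and a system has many alternatives.

This paper treats all such statements at once. For the classical format defined in Section 2, we prove that Motzkin's theorem is complete: the solutions of any alternative system and those of the standard one are converted into each other by a fixed number of vector operations. Section 3 shows that, for systems without scalar blocks or constant terms, the usual placement of strict inequalities is forced. For arbitrary block systems, Section 4 reduces alternativity to one explicit choice of sizes and obtains a decision procedure. The procedure also covers assertions about normal solutions and about a fixed number of steps of a projection method (Section 5). Finally, if the vector of ones is admitted (Section 6) or the matrix is square and nonnegative (Section 7), then the true theorems cannot even be enumerated. In these two settings no master theorem is possible.

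The proofs use Tucker's theorem [3] and block versions of Fourier–Motzkin elimination and the double description method [7]. The closest earlier results known to us do not involve componentwise order. Implications between systems of linear equations over modules are witnessed by matrix identities [8], and Theorem 1 is an ordered, finite-dimensional counterpart of that fact. Restriction to the span of finitely many vectors is used in decision procedures for inner product spaces [9] and in the worst-case analysis of methods involving linear operators [10]. To retain the order, we combine it with a coordinate selection argument familiar from isometric embeddings [11]. The lower bound in Section 4 adapts the bipartite examples of completely positive matrices [12]. The negative results rest on Matiyasevich's theorem [13], which was applied to other inequalities valid in all sizes in [14].

## 2. BASIC THEOREM

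Fix finitely many *sizes*: the size 1 and several *free* sizes, each of which may take any positive integer value. Fix also finitely many *letters*. A matrix letter has format $t\times s$ with $t$ and $s$ free, a vector letter has format $t\times1$ with $t$ free, and a scalar letter has format $1\times1$. An *instance* assigns values to the free sizes and real matrices to the letters. Vector inequalities are componentwise, $v_+$ is the positive part of $v$, and $e$ is the vector of ones.

A *block system* has finitely many unknown vectors $x_j$ and finitely many constraints, each with a size. A constraint has one of the forms

$$f_i=0,\qquad f_i\ge0,\qquad f_i>0 .$$

Here $f_i$ is a sum of terms $\gamma Lx_j$ and constant terms $\gamma L\cdot1$, where $\gamma$ is rational and $L$ is an identity matrix, a letter, or a transposed letter of the appropriate format. The system may also have several *groups*. A group is a set of inequality constraints whose left-hand sides are required not all to be zero vectors. Products of letters are allowed as abbreviations. For example, $A^\top Ax$ stands for $A^\top y$ together with $y-Ax=0$.

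Two block systems are *mutually alternative* if exactly one of them is solvable on every instance. A system $\Sigma$ *implies* $\Sigma'$ if $\Sigma'$ is solvable on every instance on which $\Sigma$ is.

Any system can be made homogeneous without changing its solvability: multiply the constant terms by a scalar unknown $\tau$ and add the constraint $\tau>0$. Tucker's theorem [3, 4] states that, for a homogeneous system on a given instance, there are $x$ and multipliers $u_i$ such that

$$\begin{gathered}\sum_i u_i^\top f_i(\xi)=0\quad\text{for all }\xi,\qquad f_i(x)=0\quad\text{for equations},\\ f_i(x)\ge0,\quad u_i\ge0,\quad f_i(x)+u_i>0\quad\text{for inequalities}.\end{gathered}\tag{1}$$

We call $(x,u)$ a *Tucker pair*. It can be chosen rational if the coefficients are rational.

**Lemma 1.** *Let $(x,u)$ be a Tucker pair. The system is solvable if and only if $u_i=0$ for every strict inequality and every group contains a constraint with $f_i(x)\ne0$.*

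**Proof.** If these conditions hold, then $x$ is a solution. Conversely, let $\xi$ be a solution. By (1), $u_i^\top f_i(\xi)=0$ for every $i$. Hence, in every coordinate where $f_i(\xi)$ is positive, $u_i$ vanishes and $f_i(x)$ is positive. □

We now define the *classical format*. Its first system is

$$(Mx)_i-c_i\ \ \rhd_i\ \ 0,\qquad \rhd_i\in\{=,\ge,>\}.\tag{I}$$

It has no transposed letters, no groups, and no unknowns or constraints of size 1. Thus the $c_i$ are combinations of vector letters. By Motzkin's theorem, (I) has the *standard alternative*

$$\begin{gathered}M^\top u=0,\qquad c^\top u\ge0,\qquad u_i\ge0\ \text{ for inequalities},\\ c^\top u\text{ and the }u_i\text{ of the strict inequalities are not all zero}.\end{gathered}\tag{II}$$

The second system of the classical format is an arbitrary *certificate system*. This is a block system with the following properties:

- letters occur only transposed;
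- there are no constant terms, strict inequalities, or unknowns of size 1;
- there is exactly one group;
- there is at most one constraint of size 1, and it is an inequality in the group.

A certificate system is of *Farkas type* if its group consists of the scalar constraint alone. By homogeneity, the value of this constraint may then be fixed at any $\rho>0$, as in [1]. The six theorems named at the start of Section 1 all have the classical format, after renaming letters as their transposes where necessary.

A *formula* is obtained from the unknowns of a system and the vectors $e$ by three operations: rational linear combination, multiplication by a transposed letter, and $v\mapsto v_+$. Componentwise maxima and minima of formulas are again formulas. A *substitution* from $\Sigma$ to $\Sigma'$ expresses each unknown of $\Sigma'$ by a formula in the unknowns of $\Sigma$. We say that $\Sigma$ *converts* to $\Sigma'$ if there are finitely many substitutions such that, on every instance, every solution of $\Sigma$ is taken to a solution of $\Sigma'$ by at least one of them.

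For example, the system

$$A^\top u=0,\qquad A^\top v=B^\top u,\qquad u,v\ge0,\qquad(u,v)\ne0$$

converts to Gordan's system $A^\top w=0$, $w\ge0$, $w\ne0$ by the two substitutions $w=u$ and $w=v$. The substitution $(u,v)=(0,w)$ goes back.

We shall show that every implication between certificate systems comes from a conversion. First we remove the size 1. To *widen* a certificate system, replace each vector letter $b$ by a matrix letter $B$ with $q$ columns, where $q$ is a new free size.

**Lemma 2.** *If a certificate system $\Sigma$ implies a certificate system $\Sigma'$, then the same holds for the widened systems.*

**Proof.** Suppose that, on some instance, the widened $\Sigma$ has a solution $v$ and the widened $\Sigma'$ has none. By Lemma 1, a Tucker pair of the latter has positive multipliers throughout the group. Let $w>0$ be the multiplier of its constraint of size $q$, or any positive vector if that constraint is absent.

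Put $b=Bw$ for every vector letter. Each scalar constraint is then $w^\top$ times its widened version, so $v$ solves $\Sigma$. The same multipliers, with 1 in place of $w$, show that $\Sigma'$ is unsolvable. This is a contradiction. □

In Lemmas 3–5 all sizes are free. We write $L:s\to t$ if $L$ is a transposed letter of format $t\times s$. Let $X_s$ be the matrix whose columns are the unknowns of size $s$; empty matrices are allowed. Splitting unknowns into positive and negative parts and adding slacks brings a certificate system to the form

$$X_tM_t+\sum_{L:\,s\to t}LX_sM_L=0,\quad X_t\ge0\quad\text{for all }t;\qquad\text{some marked unknown is nonzero}.\tag{S}$$

The matrices $M_t,M_L$ are rational constants, and the marked unknowns are the slacks of the group. The passage in either direction is a substitution.

Writing each equation as two inequalities gives a second form:

$$G_t:=Y_tN_t+\sum_{L:\,s\to t}LY_sN_L\ge0\quad\text{for all }t;\qquad\text{some test is passed}.\tag{T}$$

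A *test* consists of a size $t$ and a set $J$ of columns of $G_t$. It is passed if these columns are all positive in some common coordinate. In particular, an empty test is always passed. Initially the tests are the single constraints of the group, but we allow any finite family of tests.

We call (S) *reduced* if, for each $t$, no vector $v\ne0$ satisfies $M_Lv=0$ for all $L$ ending at $t$. We call (T) *reduced* if, for each $s$, no vector $w\ne0$ satisfies $w^\top N_L=0$ for all $L$ starting at $s$.

**Lemma 3.** *If (S) is not reduced, then there is a system of the same form with one equation fewer, together with a substitution in each direction that takes solutions to solutions.*

**Proof.** Some nontrivial combination of equations of one size contains no letters. Replace one of the equations involved by this combination. After positive rescaling of the unknowns occurring in it, it reads

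$$p_1+\dots+p_a=q_1+\dots+q_b,$$

where either side may be empty. Introduce unknowns $z_{ik}\ge0$, put $p_i=\sum_kz_{ik}$ and $q_k=\sum_iz_{ik}$ in the other equations, and delete this equation. Mark $z_{ik}$ if $p_i$ or $q_k$ was marked. A solution of the new system gives a solution of the old one.

Conversely, let $P_i$ and $Q_k$ be the partial sums of the two sides, with $P_0=Q_0=0$, and put

$$z_{ik}=\bigl(\min(P_i,Q_k)-\max(P_{i-1},Q_{k-1})\bigr)_+ .$$

In each coordinate this is the length of $[P_{i-1},P_i]\cap[Q_{k-1},Q_k]$. Hence $\sum_kz_{ik}=p_i$ and $\sum_iz_{ik}=q_k$, and a marked unknown remains nonzero. □

**Lemma 4.** *If (T) is not reduced, then there is a system of the same form with one unknown fewer, together with a substitution in each direction that takes solutions to solutions.*

**Proof.** After an invertible rational change of the unknowns of one size, some unknown $y$ is never multiplied by a letter. Up to positive factors, the constraints containing $y$ are $y-f_i\ge0$ and $g_k-y\ge0$, where $f_i$ and $g_k$ do not contain $y$.

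Replace them by all the constraints $g_k-f_i\ge0$. In each test $J$, keep the constraints that did not contain $y$, and include $g_k-f_i$ whenever $y-f_i$ or $g_k-y$ belonged to $J$. Dropping $y$ takes old solutions to new ones.

In the other direction, put

$$y=\tfrac12\bigl(\max_if_i+\min_kg_k\bigr).$$

The old inequalities hold. Suppose that the new version of $J$ is passed in some coordinate and that $y-f_i$ belongs to $J$. Then $f_i<\min_kg_k$ in that coordinate, so $y>f_i$ there. The argument for $g_k-y$ is the same, and therefore $J$ is passed.

If there are only lower bounds, use $y=\max_if_i+e$. If there are only upper bounds, use $y=\min_kg_k-e$. If there are neither, use $y=0$. □

The next lemma is the main step. For reduced systems, it turns an implication that holds on all instances into identities between constant matrices.

**Lemma 5.** *Let (S) and (T) be reduced, let (S) have a marked unknown, and let no test be empty. If (S) implies (T), then there are rational matrices $\Gamma_s$, $\Lambda_s$, and $C_s\ge0$ such that*

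$$\Gamma_sN_s=C_s+M_s\Lambda_s\quad\text{for all }s,\qquad \Gamma_sN_L=M_L\Lambda_t\quad\text{for all }L:s\to t.\tag{2}$$

*Moreover, there are an unknown $x_j$ and a test $J$ of the same size $s$ such that $(C_s)_{ji}>0$ for all $i\in J$. The substitution $Y_t=X_t\Gamma_t$ takes every solution of (S) with $x_j\ne0$ to a solution of (T).*

**Proof.** Consider the following linear system in the entries of matrices $Z_s$ and $W_L$:

$$Z_tM_t+\sum_{L\text{ ending at }t}W_LM_L=0,\qquad N_sZ_s+\sum_{L\text{ starting at }s}N_LW_L=0,\qquad Z_s\ge0.\tag{3}$$

The rows of $Z_s$ correspond to the inequalities of (T) of size $s$, and its columns to the unknowns of (S) of size $s$. For $L:s\to t$, the rows of $W_L$ correspond to the inequalities of size $t$, and its columns to the unknowns of size $s$. System (3) has rational coefficients and does not depend on an instance.

Take a rational Tucker pair for (3). Denote the left-hand sides of its two families of equations by $\alpha_t$ and $\beta_s$. The multipliers can be written as matrices $\Gamma_s,\Lambda_s$ and $C_s\ge0$ such that

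$$\sum_s\operatorname{tr}(C_sZ_s)+\sum_t\operatorname{tr}(\alpha_t\Lambda_t)-\sum_s\operatorname{tr}(\Gamma_s\beta_s)=0$$

identically in $Z$ and $W$. Comparison of coefficients gives (2). The pair also provides a solution $(Z,W)$ of (3) with

$$C_s+Z_s^\top>0.\tag{4}$$

If $X$ solves (S) and $Y_t=X_t\Gamma_t$, then (2) gives

$$G_t=X_tC_t\ge0.\tag{5}$$

Thus the last assertion of the lemma follows once $x_j$ and $J$ have been found.

Suppose that they do not exist. By (4), every row of $Z_s^\top$ then has a positive entry in every test of size $s$. We construct an instance on which (S) is solvable and (T) is not. Put

$$X_s=\begin{bmatrix}I\\0\end{bmatrix},\qquad U_s=\begin{bmatrix}Z_s^\top\\P_s\end{bmatrix},$$

where $P_s$ has positive entries, linearly independent columns, and at least one row. Then $U_s^\top X_s=Z_s$, and every row of $U_s$ has a positive entry in every test of size $s$. The matrices $X_s$ and $U_s$ have left inverses $X_s^+$ and $U_s^+$.

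For $L:s\to t$, begin with $L_0=(U_t^+)^\top W_LX_s^+$, so that $U_t^\top L_0X_s=W_L$. Define

$$D_t=X_tM_t+\sum_{L\text{ ending at }t}L_0X_sM_L,\qquad F_s=N_sU_s^\top+\sum_{L\text{ starting at }s}N_LU_t^\top L_0 .$$

By (3), we have $U_t^\top D_t=0$ and $F_sX_s=0$. Since the two systems are reduced, there are matrices $R_L,Q_L$ with

$$\sum_{L\text{ ending at }t}R_LM_L=I,\qquad\sum_{L\text{ starting at }s}N_LQ_L=I .$$

Assign the values

$$L=L_0-D_tR_LX_s^+-(U_t^+)^\top Q_LF_s .$$

Then $LX_s=L_0X_s-D_tR_L$ and $U_t^\top L=U_t^\top L_0-Q_LF_s$. Consequently,

$$X_tM_t+\sum_{L\text{ ending at }t}LX_sM_L=0,\qquad N_sU_s^\top+\sum_{L\text{ starting at }s}N_LU_t^\top L=0 .$$

All columns of $X_s$ are nonzero, so the first identity shows that (S) is solvable. The second gives $\sum_t\operatorname{tr}(U_t^\top G_t)=0$ for every $Y$. If all $G_t\ge0$, then $G_t$ vanishes wherever $U_t$ is positive, so no test is passed. Hence (T) is unsolvable, contrary to the hypothesis. □

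**Theorem 1 (completeness).** *Let (I) be a first system of the classical format and let $\Sigma$ be a certificate system.*

*(i) The systems (I) and $\Sigma$ are mutually alternative if and only if $\Sigma$ and the standard alternative (II) convert to each other.*

*(ii) Suppose that they are mutually alternative, that (I) has no strict inequalities, and that $\Sigma$ is of Farkas type. Then one substitution in each direction suffices. It does not use $e$, and it preserves the value of the scalar constraint.*

**Proof.** By Motzkin's theorem, $\Sigma$ is alternative to (I) exactly when $\Sigma$ and (II) imply each other. A conversion gives an implication. It remains to prove that an implication between certificate systems gives a conversion.

By Lemma 2, we may work with the widened systems and put $q=1$ at the end. Write the premise in the form (S) and the conclusion in the form (T). Apply Lemma 4 until (T) is reduced. If some test is now empty, the substitution $Y=0$ suffices. Otherwise, repeat the following steps.

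1. If (S) has no marked unknown, stop, since it has no solutions.
2. If (S) is not reduced, apply Lemma 3 and return to step 1.
3. Apply Lemma 5 and record its substitution, which handles all solutions with $x_j\ne0$. Put $x_j=0$, delete this unknown, and return to step 1.

The current system always implies (T). The pair (number of equations, number of unknowns) decreases lexicographically, so the process ends. Compose each recorded substitution with the preceding changes of (S) and with the substitutions that recover the original (T). The resulting finite list is a conversion. This proves (i).

In case (ii), the only marked unknown of (S) is the slack $\sigma$ of size $q$, and it is the only unknown of that size. System (T) has no unknown of size $q$, and its only test is its constraint of size $q$. Lemma 4 therefore leaves this constraint and this test unchanged, and the terms $\pm e$ in its proof may be omitted.

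If Lemma 3 is applied at size $q$, it deletes $\sigma$. The premise then has no solutions, and any substitution will do. Otherwise, step 3 is performed exactly once, with $x_j=\sigma$. By (5), $G_q=C_q\sigma$ with a rational number $C_q>0$. Dividing all the matrices $\Gamma_s,\Lambda_s,C_s$ by this number gives $G_q=\sigma$. □

The proof produces a derivation as well as the substitutions. Apart from Motzkin's theorem, the derivation uses only the componentwise calculations of Lemmas 3 and 4 and finitely many identities (2) between rational matrices.

The number of matrix–vector products in a conversion does not depend on the sizes. Thus an exact solution of any alternative in the classical format yields a solution of the standard one, and conversely, at a cost linear in the size of the data. The constant depends on the two block systems.

Some restriction on the format is necessary. The least-squares construction of [1] shows that

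$$A^\top(b-Ax)=0,\qquad b^\top(b-Ax)>0\tag{6}$$

is alternative to $Ax=b$. Take $A=(\varepsilon,0)^\top$ and $b=(1,1)^\top$. The standard alternative has the solution $u=(0,1)^\top$, whereas the only solution of (6) is $x=1/\varepsilon$. Every fixed formula stays bounded as $\varepsilon\to0$, even if untransposed letters are allowed in it. Hence there is no conversion to (6).

## 3. STRICT INEQUALITIES AND NONTRIVIALITY CONDITIONS

In the theorems of Gordan, Stiemke, Motzkin, and Tucker, one system has strict inequalities and no group, while the other has one group and no strict inequalities. We show that this arrangement is forced.

For a system $\Sigma$, let $\Sigma^{>}$ be obtained by dropping all group conditions. Let $\Sigma^l$ be obtained by making all inequalities nonstrict and keeping only the $l$th group condition.

**Theorem 2.** *Let two block systems in which the size 1 does not occur be mutually alternative, and let each be solvable on some instance. Then they can be named $\Phi$ and $\Psi$ so that $\Phi$ is solvable on the same instances as $\Phi^{>}$, and $\Psi$ is solvable on the same instances as $\Psi^l$ for some $l$.*

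**Proof.** The systems are homogeneous. By adding solutions, we see that $\Sigma$ is solvable exactly when $\Sigma^>$ and all the $\Sigma^l$ are. Define the sum of instances by giving the letters block diagonal values. The system $\Sigma^>$ is solvable on a sum exactly when it is solvable on every summand. The system $\Sigma^l$ is solvable on a sum exactly when it is solvable on some summand.

If each of $\Phi^>$ and $\Psi^>$ were unsolvable on some instance, both would be unsolvable on the sum. We may therefore assume that $\Psi^>$ is always solvable. Then solvability of $\Psi$ passes from a summand to a sum.

Fix an instance $\alpha$ on which $\Phi$ is solvable, and let $\Phi^>$ be solvable on $\gamma$. Then $\Phi$ is solvable on $\gamma\oplus\alpha$. Hence $\Psi$ is unsolvable on this sum, and so also on $\gamma$. Therefore $\Phi$ is solvable on $\gamma$, which proves the first assertion.

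Since $\Psi$ is unsolvable on $\alpha$, it has a group. Suppose that each $\Psi^l$ is solvable on an instance $\gamma_l$ on which $\Psi$ is not. Then both $\Phi$ and $\Psi$ are solvable on the sum of the $\gamma_l$, a contradiction. □

In particular, suppose that letters occur only untransposed in one of these systems and only transposed in the other. After the redundant conditions are discarded, Theorem 1 applies, however many strict inequalities and groups were present originally.

## 4. A FINITE CRITERION FOR ALTERNATIVITY

We now allow arbitrary block systems. They may contain scalar unknowns, and a letter may occur together with its transpose, as in (6).

Let $\Sigma_1,\dots,\Sigma_r$ be given, with all abbreviations expanded. For a free size $s$, let $d_s$ be the total number of their unknowns and equations of size $s$, plus twice the number of their inequalities of size $s$. Fix integers

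$$n_s\ge\max\{1,\ d_s(d_s+1)/2\}.\tag{7}$$

**Theorem 3.** *For every instance there is an instance with sizes $n_s$ on which exactly the same systems among $\Sigma_1,\dots,\Sigma_r$ are solvable. Scalar letters keep their values, and spectral norms of letters do not increase. A letter of format $s\times s$ that is symmetric, skew-symmetric, or positive semidefinite remains so.*

**Proof.** Make the systems homogeneous and choose a Tucker pair for each. For a free size $s$, let $V_s$ be the span of all the vectors $x_j$, $u_i$, and $f_i(x)$ of that size. Then $\dim V_s\le d_s$.

The quadratic forms $v\mapsto(v^k)^2$, where $v^k$ is the $k$th coordinate, lie in the space of quadratic forms on $V_s$. This space has dimension at most $d_s(d_s+1)/2$. By Carathéodory's theorem for cones, there are coordinates $k_h$ and numbers $\lambda_h>0$ such that

$$\|v\|^2=\sum_{h=1}^{n_s}\lambda_h(v^{k_h})^2\qquad\text{for all }v\in V_s.$$

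Here a coordinate may be repeated, with its weight divided, to obtain exactly $n_s$ terms. If $V_s=\{0\}$, any coordinate may be used.

Define a linear map $T_s$ by $(T_sv)^h=\sqrt{\lambda_h}\,v^{k_h}$ on $V_s$ and by $T_s=0$ on $V_s^\perp$. Then $T_s^\top T_s$ is the orthogonal projector onto $V_s$. On $V_s$, the map $T_s$ is injective, takes nonnegative vectors to nonnegative ones, and takes positive vectors to positive ones. For the size 1, put $V_1=\mathbb R$ and $T_1=1$.

Give each letter $A$ of format $t\times s$ the new value

$$A'=T_tAT_s^\top .$$

The stated properties of the letters are preserved. Moreover,

$$A'T_sv=T_tAv\quad(v\in V_s),\qquad A'^\top T_tw=T_sA^\top w\quad(w\in V_t).$$

Apply the appropriate map $T_s$ to every $x_j$ and $u_i$. The new value of each constraint is the image of its old value. The identity in (1) consists of one equation $\sum\gamma L^\top u_i=0$ for each unknown, and these equations are preserved for the same reason.

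We thus obtain Tucker pairs on the new instance, in which the same vectors $u_i$ and $f_i(x)$ vanish as before. Lemma 1 completes the proof. □

**Criterion.** *Two block systems are mutually alternative if and only if exactly one of them is solvable on every instance with the sizes $n_s$ fixed in (7).*

For example, for the systems $Ax\ge b$ and $A^\top u=0$, $b^\top u=1$, $u\ge0$, it suffices to examine $15\times3$ matrices.

**Theorem 4.** *(i) It is decidable whether two given block systems are mutually alternative. This problem is complete, under polynomial-time reductions, for the universal theory of the reals.*

*(ii) The quadratic order in (7) is sharp. For every $r$ there is a pair with one free size $n$ and $O(r)$ unknowns and constraints for which the alternative holds when $n<r^2$ and fails when $n=r^2$.*

**Proof.** (i) Take the least sizes permitted by (7). The alternative fails exactly when there are an instance of these sizes and two Tucker pairs for which Lemma 1 gives the same answer. This is an existential sentence over the reals of polynomial length, and such sentences are decidable [15].

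Conversely, a system of quadratic equations with rational coefficients in scalar letters can be written as a block system. It is alternative to the always solvable system $x=0$ exactly when the equations have no real solution. The latter problem is complete for the universal theory of the reals (see [16]).

(ii) Take an $n\times n$ letter $A$ and vector letters $p_1,\dots,p_r,q_1,\dots,q_r$. Impose

$$\begin{gathered}p_i\ge0,\quad q_i\ge0,\quad p_i^\top(p_1+\dots+p_{i-1})=0,\quad q_i^\top(q_1+\dots+q_{i-1})=0,\\ A^\top q_i=q_i,\quad q_i^\top p_1=1\quad(i\le r),\qquad Ap_i=p_{i+1}\quad(i<r).\end{gathered}$$

With auxiliary unknowns for the vectors and their partial sums, this system has $O(r)$ unknowns and constraints.

If it is solvable, then $q_i^\top p_{j+1}=q_i^\top Ap_j=q_i^\top p_j$, so all the products $q_i^\top p_j$ equal 1. The supports of the $p_j$ are pairwise disjoint, and so are those of the $q_i$. Each support of the first family meets each support of the second. Hence $n\ge r^2$.

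For $n=r^2$, take the indicators of the rows and columns of an $r\times r$ array, and let $A$ shift the rows cyclically. The system is then solvable. Pairing it with $x=0$ proves the assertion. □

## 5. NORMAL SOLUTIONS AND ITERATIVE METHODS

Theorem 3 preserves every Boolean combination of solvability statements. Hence it is decidable whether such a combination holds on all instances. This remains true if some letters are required to be symmetric, skew-symmetric, positive semidefinite, or of norm at most one.

Many nonlinear conditions on letters are solvability statements. A polynomial equation or inequality with rational coefficients in the inner products of vector letters is a block system. For a vector letter $p$, the relation $p=f_+$ is expressed by

$$p\ge0,\qquad p-f\ge0,\qquad p^\top(p-f)=0.\tag{8}$$

By the Kuhn–Tucker theorem, $p$ is the normal (least norm) solution of $Ax\ge b$ exactly when the system

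$$Ap\ge b,\qquad p=A^\top u,\qquad b^\top u=p^\top p,\qquad u\ge0$$

is solvable for $u$. Thus a proposed formula that expresses the normal solution of one block system through the minimum residual of another, such as (45) or (46) in [1], can be decided for all sizes at once.

A fixed number of steps of an iterative method can be treated in the same way. Consider the gradient projection method

$$x^{(0)}=0,\qquad x^{(k+1)}=\bigl(x^{(k)}-A^\top(Ax^{(k)}-b)\bigr)_+ .$$

**Corollary.** *Let $\|A\|\le1$, and let $Ax=b$, $x\ge0$ have a solution of norm at most one. The largest value of $\|Ax^{(K)}-b\|$ over all such data of all sizes is attained with $O(K^2)$ equations and unknowns. It is an algebraic number that can be computed exactly.*

**Proof.** Regard the solution and the iterates as vector letters, and the squared residual as a scalar letter. By (8), their relations form a block system with $O(K)$ unknowns and constraints. By Theorem 3, every possible value of the scalar letter occurs at one choice of sizes of order at most $K^2$. At these sizes we maximize a continuous semialgebraic function on a compact semialgebraic set, both defined over $\mathbb Q$. Quantifier elimination [15] gives the maximum. □

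## 6. SYSTEMS WITH THE VECTOR OF ONES

The vector $e$ is often used to normalize strict inequalities and nontriviality conditions (see [1, Section 8]). Suppose that it is admitted as a vector letter with a prescribed value. The proof of Theorem 3 then fails, because it rescales coordinates. We show that no other decision procedure can take its place.

Call a block system *closed* if it has no strict inequalities and no groups. A closed system $\Sigma$ has a closed alternative $\Sigma^\circ$, given by the Farkas theorem with the scalar condition normalized to one. We use Matiyasevich's theorem [13] in the following form: the set of integer polynomials without a zero in positive integers is not recursively enumerable.

**Lemma 6.** *Fix a class of instances and a closed system $\Phi$. Suppose that from each integer polynomial $p$ one can compute a closed system $\Delta_p$ such that $\Phi$ and $\Delta_p$ are solvable on a common instance of the class if and only if $p$ has a zero in positive integers. Then the set of block systems alternative to $\Phi$ on this class is not recursively enumerable.*

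**Proof.** Join $\Phi$ and $\Delta_p^\circ$, with disjoint unknowns, and let $\Sigma_p$ be the closed alternative of the joint system. Then $\Sigma_p$ is solvable exactly when $\Phi$ is unsolvable or $\Delta_p$ is solvable. Hence $\Sigma_p$ is alternative to $\Phi$ on the class exactly when $p$ has no zero in positive integers. □

Let $A$ be an $m\times n$ matrix, and consider

$$Ax\ge b.\tag*{(I)$_6$}$$

**Theorem 5.** *The set of block systems in the letters $A$, $b$, and $e\in\mathbb R^m$ that are alternative to $(\mathrm I)_6$ for all $m,n,A,b$ is not recursively enumerable. In particular, it is undecidable.*

**Proof.** Let $p$ have $r$ variables. Put $H=AA^\top$ and $v_j=H^{j-1}b$ for $1\le j\le r$. Let $D_j$ be the Gram determinant of $v_1,\dots,v_j$, with $D_0=1$. Let $g_j$ be the vector obtained by replacing the last row of this determinant by $v_1,\dots,v_j$ and expanding along that row. All these expressions are integer combinations of products of letters.

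If $D_r\ne0$, then $f_j=g_j/D_{j-1}$ are the Gram–Schmidt vectors of the $v_j$, and $\|f_j\|^2=D_j/D_{j-1}$. Let $\Delta_p$ be the system

$$\begin{gathered}D_r\tau=1,\qquad 0\le g_j\le D_{j-1}e,\qquad g_j^\top(D_{j-1}e-g_j)=0\quad(j\le r),\\ p(D_1/D_0,\dots,D_r/D_{r-1})=0,\end{gathered}$$

where $\tau$ is a scalar unknown and denominators are cleared in the last equation. If $\Delta_p$ is solvable, then each $f_j$ is a nonzero vector of zeros and ones. Hence the numbers $\|f_j\|^2$ form a zero of $p$ in positive integers.

Conversely, let $(t_1,\dots,t_r)$ be such a zero. Take indicators $f_j$ of disjoint sets of cardinalities $t_j$, and put

$$b=f_1,\qquad H=\lambda I+\sum_{j<r}\frac{f_{j+1}f_j^\top+f_jf_{j+1}^\top}{t_j}.$$

Choose $\lambda$ so large that $H$ is positive definite, and let $A=H^{1/2}$. For $j<r$, the vector $Hf_j-f_{j+1}$ lies in the span of $f_1,\dots,f_j$. Hence the $f_j$ are the Gram–Schmidt vectors of the $v_j$, and $\Delta_p$ is solvable. Since $A$ is invertible, $(\mathrm I)_6$ is solvable too. Now apply Lemma 6. □

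Consequently, no effectively listed family of true theorems, with sound and effective rules of deduction, yields all the alternatives to $(\mathrm I)_6$ in these letters.

In particular, if the set theory ZFC is consistent, then some $\Sigma_p$ is alternative to $(\mathrm I)_6$ although ZFC does not prove this. Indeed, ZFC refutes every false statement of this family by exhibiting a zero of $p$. If it also proved all the true ones, they could be enumerated.

By contrast, if $e$ is replaced by an arbitrary positive vector $w$, the question is decidable by Section 5, since $w>0$ is a block system.

## 7. SYSTEMS WITH A NONNEGATIVE MATRIX

Positive semidefiniteness of a letter does not affect decidability, but entrywise nonnegativity does. Let $A$ be an $n\times n$ matrix, and consider the Leontief system

$$x-Ax=b,\qquad x\ge0.\tag*{(I)$_7$}$$

The vector $e$ is not used in this section.

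**Theorem 6.** *The set of block systems in the letters $A$ and $b$ that are alternative to $(\mathrm I)_7$ for all $n$, all entrywise nonnegative $A$, and all $b$ is not recursively enumerable. In particular, it is undecidable.*

**Proof.** Let $p$ have $r$ variables, and write $t_j=b^\top A^jb$ for $1\le j\le r$. The system $\Delta_p$ contains the conditions

$$b\ge0,\qquad t_j\ge1\quad(j\le r),\qquad p(t_1,\dots,t_r)=0.$$

For each $j$ it also has separate unknowns $d,y_0,y_1,y_2,y_3\ge0$, subject to

$$\begin{gathered}y_0=d+Ay_0,\qquad y_l=Ay_{l-1}+Ay_l\quad(l=1,2,3),\\ b^\top y_0=1,\qquad b^\top y_1=t_j,\qquad 2b^\top y_2=t_j(t_j-1).\end{gathered}\tag{9}$$

Suppose that $\Delta_p$ is solvable with $A\ge0$. Iterating (9) gives $y_l\ge\sum_{k=1}^KA^ky_{l-1}$ for every $K$ and $l=1,2,3$. Thus $A^ky_l\to0$ for $l=0,1,2$, and therefore

$$y_l=\sum_{k\ge0}\binom klA^kd\qquad(l=0,1,2).\tag{10}$$

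The numbers $\pi_k=b^\top A^kd$ are nonnegative. By (9) and (10),

$$\sum_k\pi_k=1,\qquad\sum_k(k-t_j)^2\pi_k=0.$$

Hence every $t_j$ is a positive integer, and $p$ has a zero in positive integers.

Conversely, let $(a_1,\dots,a_r)$ be such a zero. Form a directed tree from $r+1$ paths that leave a common root and are otherwise disjoint. For $j\le r$, the $j$th path has length $j$, and its first arc has weight $a_j$. The last path has length $\max_ja_j$. All remaining arcs have weight one.

Let $A_{vw}$ be the weight of the arc from $v$ to $w$, or zero if there is none. Let $b$ be the indicator of the root and the ends of the first $r$ paths. Then $A$ is nonnegative and nilpotent, and $t_j=a_j$.

In the $j$th copy of (9), let $d$ be the indicator of the vertex of the last path at distance $a_j$ from the root. Define $y_0,\dots,y_3$ by the finite sums in (10), used also for $l=3$. Then $b^\top A^kd$ equals one for $k=a_j$ and zero otherwise, so (9) holds. Finally, $x=\sum_{k\ge0}A^kb$ solves $(\mathrm I)_7$. Lemma 6 completes the proof. □
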